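\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MD}{\mathrm{MD}}

\title{A Farthest-Point Proof that One ReLU Layer\\ Matches Weisfeiler-Lehman Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weisfeiler-Lehman (WL) embedding gives a graph neural network (GNN) a free vector for each pattern formed by a node and its neighbors. Ishiguro, Oono, and Hayashi showed that one ReLU layer is equally expressive: with $K$ labels and at most $M$ neighbors of each label, it can send all $K(M+1)^K$ patterns to linearly independent vectors. We give a simpler proof. Each pattern supplies the weights of its own unit, and a pattern of largest Euclidean norm cannot cancel in a linear relation. The weights are shared among labels and are integers of size at most $2KM^2$. We also correct the dimension of the sum readout in the original statement. The value $K(M+1)^K$ is right for directed graphs, while for undirected graphs the exact value is $K(M+1)^K-\binom K2$.
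\end{abstract}

\section{Introduction}

Many properties of a molecule are governed by small groups of adjacent atoms. A graph neural network (GNN) can compute features of these groups by message passing, or it can look them up in a table. \citet{IOH} proposed the second option under the name Weisfeiler-Lehman (WL) embedding. Their main theorem \citep[Theorem~3]{IOH} compares the two options through the dimension spanned by the sum readout. It bounds this dimension by the number of local patterns, $N=K(M+1)^K$. It further asserts that a ReLU layer attains the bound with embedding dimension $d\ge K$, width $d_1\ge N$, and parameter norms $\Omega(M^{3K/2})$.

The substance of the theorem is that one layer can make all $N$ patterns linearly independent. The original proof fixes the center label, encodes each neighborhood as an integer in base $M+1$, places a threshold below each code, and computes the resulting triangular matrix. It then estimates the norms and joins $K$ copies of the construction in blocks.

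In this paper, we replace these steps with one formula, Eq.~\eqref{eq:unit}. It gives each pattern a unit that fires on that pattern and on no other pattern of equal or smaller norm. Independence follows by looking at a term of largest norm in a linear relation. No encoding or projection onto a line is needed, and all labels are treated at once. The conclusion is also stronger, since the weights do not depend on the center label and their entries are polynomial in $K$ and $M$.

One point of the original statement cannot be proved as printed. Independence of the node vectors does make the layer as expressive as WL embedding on every set of graphs. However, an undirected edge is seen from both of its ends, so the pattern counts obey linear identities, and for $K\ge2$ neither model reaches dimension $N$. We prove the upper bound, the independence, and the equivalence of the two models under the original conditions on $d$, $d_1$, and the scale. We also show that the common dimension is exactly $N-\binom K2$ for undirected graphs and $N$ for directed graphs. The proofs use no outside results beyond elementary linear algebra.

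\paragraph{Notation}
Fix integers $K,M\ge1$. Graphs are finite, and each node $i$ has a label $\ell_i\in\{1,\dots,K\}$. We write $\cN_i$ for the set of neighbors of $i$, so parallel edges count once. In a directed graph, $\cN_i$ is the set of in-neighbors. Let $\cG_{K,M}$ and $\cD_{K,M}$ be the sets of undirected and directed graphs, respectively, in which each $\cN_i$ contains at most $M$ nodes of each label. Viewing an edge as two opposite arcs, we have $\cG_{K,M}\subset\cD_{K,M}$. The standard basis vectors are $\e_k$, the Euclidean norm is $\|\cdot\|$, and $\delta_{pk}$ is the Kronecker delta.

\section{Related Work}

\paragraph{Memorization by ReLU Networks}
The closest work is \citep{IOH}, which follows a strategy of \citet{Yun}. The simplest elementary argument we know in the literature is that of \citet[Theorem~1]{Zhang}; see also \citep[Lemma~3.3]{Cooper}. It finds a direction along which the data have distinct projections, sorts the projections, and interleaves biases between them to obtain a triangular matrix. We keep the underlying idea of triangularity, but we need neither a separating direction nor interleaved biases, and ties in norm do no harm. \citet[Section~3]{Bubeck} give another short argument, which rests on the universal approximation theorem and does not exhibit the weights.

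Our ingredients are classical. Using a stored pattern as a weight vector is the ``grandmother cell'' construction for Boolean inputs. Cutting off data by successive hyperplanes appears in the sequential learning of \citet{Marchand}. It is a standard fact of convexity that a farthest point of a set is exposed by the tangent plane of the sphere through it. Our contribution is to combine these into a closed-form layer on the integer grid.

\paragraph{WL Algorithm and GNNs}
\citet{Morris} and \citet{Xu} showed that message passing can match the distinguishing power of the WL algorithm. The former also use a positional encoding, and the latter use universal approximation. \citet{Aamand} obtain much smaller networks by randomized hashing. Their goal is to make representations distinct, whereas linear independence requires width at least $N$.

\paragraph{Neighborhood Statistics}
The identities behind our correction come from counting edges in two ways, and we claim no novelty for them. They are the simplest finite case of the mass-transport principle \citep{AL}, and they correspond to the admissibility condition for neighborhood distributions \citep{BC}.

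\section{WL Embedding}

We recall the two models of \citep{IOH}. The \emph{pattern} of a node is the pair $(k,\m)$, where $k$ is its label and $m_l$ is the number of its neighbors labeled $l$. Patterns range over
\[
\cT=\{1,\dots,K\}\times\{0,\dots,M\}^K,\qquad |\cT|=N=K(M+1)^K .
\]
WL embedding represents a node of pattern $(k,\m)$ by a freely chosen vector $h^{\mathrm{WLE}}(k,\m)\in\R^d$.

A single GNN layer instead starts from label embeddings $x_1,\dots,x_K\in\R^d$ and sums messages over the neighbors. It represents the same node by
\begin{equation}\label{eq:gnn}
h^{\mathrm{GNN}}(k,\m)=\sigma\Big(U_kx_k+W_k\sum_{l=1}^K m_lV_{kl}x_l\Big)\in\R^{d_1},
\end{equation}
where $\sigma$ is the activation, $V_{kl}\in\R^{d\times d}$, and $U_k,W_k\in\R^{d_1\times d}$.\footnote{The size of $W_k$ is printed as $d_1\times d_1$ in \citep{IOH}, but the product requires $d_1\times d$.} In both models, the readout $\bar h(G)$ is the sum of the representations of all nodes of $G$.

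\section{Analysis}

How much of the freedom of a lookup table does the layer \eqref{eq:gnn} retain? We use the measure introduced in \citep{IOH}.

\begin{definition}
The \emph{maximum dimensionality} $\MD_{\cG}(\bar h)$ of a model on a graph set $\cG$ is the largest value of $\dim\operatorname{span}\{\bar h(G)\mid G\in\cG\}$ over all choices of weights and embeddings.
\end{definition}

Let $\cG\subseteq\cD_{K,M}$. Let $n(G)\in\R^{\cT}$ count the nodes of $G$ with each pattern, and put $r(\cG)=\dim\operatorname{span}\{n(G)\mid G\in\cG\}$. In either model, $\bar h(G)=Hn(G)$, where the matrix $H$ has columns $h(k,\m)$. Therefore
\begin{equation}\label{eq:rank}
\dim\operatorname{span}\{\bar h(G)\mid G\in\cG\}\le r(\cG)\le N,
\end{equation}
and the first inequality is an equality whenever the columns of $H$ are independent. WL embedding with $d\ge N$ can simply choose independent columns.

To evaluate $r(\cG_{K,M})$, we find the vectors $f\in\R^{\cT}$ orthogonal to every $n(G)$. Given such an $f$, put $a_{kl}=f(k,\e_l)$. The star whose center has pattern $(k,\m)$ belongs to $\cG_{K,M}$ and has $m_l$ leaves of pattern $(l,\e_k)$. Hence
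\[
f(k,\m)+\sum_l m_la_{lk}=0 .
\]
Taking $\m=\e_l$ shows that the matrix $a$ is skew-symmetric, and so $f(k,\m)=\sum_l a_{kl}m_l$. Conversely, every skew-symmetric $a$ defines in this way an $f$ with $f(k,\e_l)=a_{kl}$ and
\[
\langle f,n(G)\rangle=\sum_i\sum_{j\in\cN_i}a_{\ell_i\ell_j}=0,
\]
because exchanging $i$ and $j$ negates the sum. The orthogonal complement thus has dimension $\binom K2$.

For $\cD_{K,M}$, orient each star toward its center. Orthogonality now reads $f(k,\m)+\sum_l m_lf(l,\mathbf 0)=0$. Taking $\m=\mathbf 0$ gives $f(k,\mathbf 0)=0$ for every $k$, and then $f=0$. We have proved the following.

\begin{proposition}\label{prop:wle}
If $d\ge N$, then $\MD_{\cG}(\bar h^{\mathrm{WLE}})=r(\cG)$ for every $\cG\subseteq\cD_{K,M}$. Moreover,
\[
r(\cG_{K,M})=K(M+1)^K-\binom K2,\qquad r(\cD_{K,M})=K(M+1)^K .
\]
\end{proposition}

For example, take $K=2$ and $M=1$. In an undirected graph, the nodes labeled $1$ with a neighbor labeled $2$ are exactly as numerous as the nodes labeled $2$ with a neighbor labeled $1$. The maximum dimensionality is $7$, whereas Proposition~2 and Theorem~3 of \citep{IOH} state $8$.

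We now turn to the GNN layer, which has to make the columns of $H$ independent. We use one unit for each pattern $(p,\q)\in\cT$, whose output on the pattern $(k,\m)$ is
\begin{equation}\label{eq:unit}
\boxed{\ \phi_{p,\q}(k,\m)=\max\big(0,\ \delta_{pk}-\|\m-\q\|^2+\|\m\|^2-\|\q\|^2\big).\ }
\end{equation}
The part $\delta_{pk}-\|\m-\q\|^2$ is positive only at $(p,\q)$. Adding $\|\m\|^2-\|\q\|^2$ makes the expression affine in $\m$, and does not increase it on the ball $\|\m\|\le\|\q\|$. This yields the main theorem, whose proof is written out in the Supplementary Material.

\begin{theorem}\label{thm:relu}
For every activation and every $\cG\subseteq\cD_{K,M}$,
\[
\MD_{\cG}(\bar h^{\mathrm{GNN}})\le r(\cG)\le K(M+1)^K .
\]
Suppose that $\sigma(x)=\max(x,0)$, $d\ge K$, and $d_1\ge K(M+1)^K$. For every $\alpha>0$, there are parameters with the following properties.
\begin{enumerate}
\item[(i)] The $K(M+1)^K$ vectors $h^{\mathrm{GNN}}(k,\m)$ are linearly independent. Hence the readout attains dimension $r(\cG)$ on every $\cG$. This is $K(M+1)^K$ on $\cD_{K,M}$ and $K(M+1)^K-\binom K2$ on $\cG_{K,M}$.
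\item[(ii)] For every $k$, we have $\max_l\|W_kV_{kl}x_l\|\ge\alpha$ and $\|U_kx_k\|\ge\alpha$. In particular, both norms are $\Omega(M^{3K/2})$ when $\alpha=M^{3K/2}$.
\item[(iii)] We have $x_k=\e_k$, $V_{kl}=I$, $W_k=\alpha W$, and $U_k=\alpha U$, where $W$ and $U$ are integer matrices with entries of absolute value at most $2M$ and $2KM^2$, respectively.
\end{enumerate}
\end{theorem}

Part (ii) recovers the scale in the original statement. That scale is not necessary, even if we forbid shrinking the parameters by requiring integer entries. At $\alpha=1$, part (iii) bounds both norms by $2KM^2\sqrt N$. For fixed $K$, this is $O(M^{K/2+2})$, which is $o(M^{3K/2})$ once $K\ge3$. For comparison, the integer construction of \citep{IOH} has individual biases as large as $(M+1)^K-1$. These bounds concern the hidden layer only. We make no claim about the conditioning of $H$ or about training, and the experimental findings of \citep{IOH} are unaffected.

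\section{Conclusion}

We proved that one ReLU layer matches WL embedding by giving each pattern its own unit and considering a pattern of largest norm. The argument needs no encoding of neighborhoods and produces small integer weights shared by all labels. Testing on stars gives the exact maximum dimensionality of both models.

\begin{thebibliography}{11}

\bibitem[Aamand et~al.(2022)]{Aamand}
A.~Aamand, J.~Y. Chen, P.~Indyk, S.~Narayanan, R.~Rubinfeld, N.~Schiefer, S.~Silwal, and T.~Wagner.
Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks.
In \emph{NeurIPS}, 2022. arXiv:2211.03232.

\bibitem[Aldous and Lyons(2007)]{AL}
D.~Aldous and R.~Lyons.
Processes on unimodular random networks.
\emph{Electronic Journal of Probability}, 12, 2007. arXiv:math/0603062.

\bibitem[Bordenave and Caputo(2015)]{BC}
C.~Bordenave and P.~Caputo.
Large deviations of empirical neighborhood distribution in sparse random graphs.
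\emph{Probability Theory and Related Fields}, 163, 2015. arXiv:1308.5725.

\bibitem[Bubeck et~al.(2020)]{Bubeck}
S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer.
Network size and weights size for memorization with two-layers neural networks.
arXiv:2006.02855, 2020.

\bibitem[Cooper(2018)]{Cooper}
Y.~Cooper.
The loss landscape of overparameterized neural networks.
arXiv:1804.10200, 2018.

\bibitem[Ishiguro et~al.(2020)]{IOH}
K.~Ishiguro, K.~Oono, and K.~Hayashi.
Weisfeiler-Lehman embedding for molecular graph neural networks.
arXiv:2006.06909, 2020.

\bibitem[Marchand et~al.(1990)]{Marchand}
M.~Marchand, M.~Golea, and P.~Ruj\'an.
A convergence theorem for sequential learning in two-layer perceptrons.
\emph{Europhysics Letters}, 11, 1990.

\bibitem[Morris et~al.(2019)]{Morris}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe.
Weisfeiler and Leman go neural: Higher-order graph neural networks.
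In \emph{AAAI}, 2019. arXiv:1810.02244.

\bibitem[Xu et~al.(2019)]{Xu}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka.
How powerful are graph neural networks?
In \emph{ICLR}, 2019. arXiv:1810.00826.

\bibitem[Yun et~al.(2019)]{Yun}
C.~Yun, S.~Sra, and A.~Jadbabaie.
Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity.
In \emph{NeurIPS}, 2019. arXiv:1810.07770.

\bibitem[Zhang et~al.(2017)]{Zhang}
C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals.
Understanding deep learning requires rethinking generalization.
In \emph{ICLR}, 2017. arXiv:1611.03530.

\end{thebibliography}

\appendix
\bigskip
\begin{center}
\Large Supplementary Material
\end{center}

\section{Proof of Theorem~\ref{thm:relu}}

The upper bound is \eqref{eq:rank}. For the construction, index $N$ of the $d_1$ units by $(p,\q)\in\cT$, and choose the parameters as in (iii) with
\[
W_{(p,\q),\,l}=2q_l,\qquad U_{(p,\q),\,l}=\delta_{pl}-2\|\q\|^2\qquad(l=1,\dots,K)
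\]
and all other entries zero. These entries obey the bounds in (iii). Part (ii) holds because $W_{(k,\e_1),\,1}=2$ and $U_{(k,\mathbf 0),\,k}=1$. By \eqref{eq:gnn} and \eqref{eq:unit}, coordinate $(p,\q)$ of $h^{\mathrm{GNN}}(k,\m)$ is
\[
\alpha\,\sigma\big(\delta_{pk}+2\langle\q,\m\rangle-2\|\q\|^2\big)=\alpha\,\phi_{p,\q}(k,\m).
\]

Consider a linear combination $\sum c_{k,\m}\,h^{\mathrm{GNN}}(k,\m)$ whose coefficients are not all zero. Among the patterns with a nonzero coefficient, choose $(p,\q)$ with $\|\q\|$ largest. Every other such pattern $(k,\m)$ satisfies $\|\m\|^2-\|\q\|^2\le0$. It also satisfies $\delta_{pk}-\|\m-\q\|^2\le0$, because either $k\ne p$ or the integer vectors $\m$ and $\q$ differ. Thus $\phi_{p,\q}(k,\m)=0$, while $\phi_{p,\q}(p,\q)=1$. Coordinate $(p,\q)$ of the combination is therefore $\alpha c_{p,\q}\ne0$.

Hence the columns of $H$ are independent, and the first inequality in \eqref{eq:rank} is an equality. The two values of $r$ computed in Proposition~\ref{prop:wle} complete (i). \qed

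\end{document}
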